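# Gaussian band powers never need more than one conditioning variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of Mastakouri, Schölkopf and Janzing selects causes of a behavioural response among EEG band powers by conditioning on one variable, and it can miss many causes. We ask whether larger conditioning sets would help. We prove that they add no information if the features and the response are powers of nondegenerate, jointly circular Gaussian signals with i.i.d. frequency bins. For every covariance matrix of such signals, a minimal set of powers that makes two others conditionally independent has at most one element. Moreover, the independences with at most one conditioning variable determine all the rest. We derive a graphical criterion that replaces d-separation for band powers. It is sound for all mechanisms that have densities and commute with a common unitary rotation of the signals, and exact for an open and dense set of such models. Band powers can therefore violate the Markov condition of the signals' causal graph, yet the single test stays sound wherever the criterion is exact.

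## 1 Introduction

Constraint-based causal discovery searches for sets of variables that make two other variables conditionally independent [2]. Under the Markov condition and faithfulness, each member of a minimal such set is a cause of one of the two, even with hidden confounders [3]. Conditional independence (CI) is hard to test given many variables, so the size of these sets is often limited. This is understood as a trade of identifiable structure for statistical reliability [4, 5].

Mastakouri, Schölkopf and Janzing [1] make this trade for electroencephalography (EEG). They measure each feature during planning ($P^i$) and during movement ($M^i$), and declare it a cause of the response $R$ if

$$M^i \not\perp\!\!\!\perp R \qquad\text{and}\qquad P^i \perp\!\!\!\perp R \mid M^i. \tag{1}$$

The rule is a relative of Cooper's local causal discovery [6]. It misses a cause whenever a second path connects $P^i$ to $R$, and the reported false negative rates in simulations reach about 80%. The obvious remedy is to block the other paths with further features, as the same authors later did for time series [7].

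However, the EEG features in [1] are log band powers, and a power discards the phase of its signal. If brain regions interact through signals, conditioning on powers need not block paths. Which conditional independences can band powers have at all?

Here we answer this question completely for nondegenerate circular Gaussian signals with i.i.d. bins. It is classical that a chain or tree structure passes from Gaussian signals to their powers [8, 9]. We prove that separation by at most one signal is the only source of conditional independence among the powers, with no exceptional parameter values. We then give the corresponding criterion for causal graphs with rotation-equivariant mechanisms, and draw the consequences for rule (1).

## 2 Methods

### 2.1 Definitions and notations

A *signal* $Z_v\in\mathbb C^N$, $N\ge1$, holds the coefficients of one channel in the $N$ frequency bins of one band and time window. Its *power* is $Q_v=\|Z_v\|^2$. Taking logarithms changes no CI statement. We write $Z_A$ and $Q_A$ for the families indexed by a set $A$. Throughout, $x\ne y$ and $x,y\notin C$.

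A *split* of $(x,y,C)$ is a partition of $\{x,y\}\cup C$ into sets $A\ni x$, $B\ni y$ and $K$, where $|K|\le1$.

In a directed acyclic graph (DAG), $\mathrm{An}(S)$ consists of $S$ and its ancestors. Its *moral graph* is obtained by joining all parents of each of its nodes and dropping directions. Disjoint sets $A,B$ are d-separated by $K$ exactly when $K$ separates them in the moral graph of $\mathrm{An}(A\cup B\cup K)$ [11].

**Definition** (Power separation). *The set $C$ power-separates $x$ and $y$ if some $K\subseteq C$ with $|K|\le1$ separates them in the moral graph of $\mathrm{An}(\{x,y\}\cup C)$.*

Equivalently, $K$ d-separates $A$ from $B$ in some split. To obtain the split, put into $A$ the nodes of $\{x,y\}\cup C$ that remain connected to $x$ after deleting $K$. For $|C|\le1$, power separation is d-separation.

### 2.2 Formal problem description

We consider finitely many signals, some of which may be hidden. Each result names the assumptions it uses.

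**Assumption** (1). *Gaussian signals: the $N$ bins are independent, centred, circular complex Gaussian vectors with a common positive definite covariance $\Sigma$.*

**Assumption** (2). *Equivariant mechanisms: the joint density of the signals is a product $\prod_v p_v(z_v\mid z_{\mathrm{pa}(v)})$ over a DAG $G$. Each $p_v$ is unchanged when the same unitary matrix is applied to all its arguments.*

**Assumption** (3). *Power faithfulness: $Q_x\perp\!\!\!\perp Q_y\mid Q_C$ holds only if $C$ power-separates $x$ and $y$ in $G$.*

**Assumption** (4). *The variables $P^i,M^i,R$ are one-to-one functions of the powers of distinct nodes, which carry the same names. A directed path leads from $P^i$ to $M^i$, and no $M^j$ is an ancestor of any $P^i$.*

Assumption 1 is the usual model for a band across which the cross-spectrum is constant [12]. It permits arbitrary phase lags, Gaussian confounders and linear mixing at the electrodes. Assumption 2 permits nonlinear mechanisms and non-Gaussian noise. For $N=1$, as with a wavelet coefficient, its symmetry is just a common phase shift.

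**Theorem 1.** *Under Assumption 1, the following are equivalent:*

*(i) $Q_x\perp\!\!\!\perp Q_y\mid Q_C$.*

*(ii) Some split satisfies $Z_A\perp\!\!\!\perp Z_B\mid Z_K$.*

*(iii) Some split satisfies $Q_u\perp\!\!\!\perp Q_v\mid Q_K$ for all $u\in A$ and $v\in B$.*

*Proof.* **(ii) implies (i) and (iii).** We use only that the joint law is invariant under a common unitary map. We claim that $Q_A\perp\!\!\!\perp Q_B\mid Q_K$. This is clear if $K$ is empty.

Let $K=\{k\}$ and let $f,g$ be bounded. By invariance and averaging over the unitary group, $\mathbb E[f(Q_A)\mid Z_k]$ has a unitarily invariant version. The group is transitive on spheres, so this version is a function of $Q_k$. The same holds for $g$, and (ii) gives

$$\mathbb E[f(Q_A)g(Q_B)\mid Z_k]=\mathbb E[f(Q_A)\mid Q_k]\;\mathbb E[g(Q_B)\mid Q_k].$$

Taking expectations given $Q_k$ proves the claim. Statement (iii) follows at once, and (i) follows by weak union.

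**(i) implies (ii).** Let $V=\{x,y\}\cup C$ and $\Theta=(\Sigma_{VV})^{-1}$. Let $H$ be the graph on $V$ with an edge $uv$ whenever $\Theta_{uv}\ne0$. If a set of at most one node of $C$ separates $x$ from $y$ in $H$, the Gaussian density factorizes and (ii) holds. Otherwise, by Menger's theorem, $x$ and $y$ are adjacent or lie on a common cycle. We show that this contradicts (i), by studying the complex zeros of the density of the amplitudes.

*Step 1: A constraint on the zeros.* On each edge write $-2\Theta_{uv}=w_{uv}\omega_{uv}$, with $w_{uv}>0$ and $|\omega_{uv}|=1$. In polar coordinates, the amplitudes $r_v=\|Z_v\|$ have density proportional to $\Phi(r)\prod_v r_v^{2N-1}e^{-\Theta_{vv}r_v^2}$, where

$$\Phi(r)=\mathbb E\exp\Big(\sum_{uv\in H}\kappa_{uv}\,\mathrm{Re}(\omega_{uv}\,\sigma_u^*\sigma_v)\Big),\qquad \kappa_{uv}=w_{uv}r_ur_v .$$

The $\sigma_v$ are independent and uniform on the unit sphere of $\mathbb C^N$. This expression is entire in the $\kappa_{uv}$, and hence in $r\in\mathbb C^V$. Setting $r_v=0$ deletes the node $v$.

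By (i), $\partial_x\partial_y\log\Phi=0$ for positive $r$. By analytic continuation,

$$\Phi\,\partial_x\partial_y\Phi=\partial_x\Phi\;\partial_y\Phi\qquad\text{on }\mathbb C^V .$$

The set $\mathcal S=\{r:\Phi(r)=0,\ \nabla\Phi(r)\neq0\}$ is a complex manifold, and $\partial_x\Phi\,\partial_y\Phi$ vanishes on it. By the identity theorem,

$$\text{on each connected component of }\mathcal S,\quad \partial_x\Phi\equiv0\ \text{ or }\ \partial_y\Phi\equiv0. \tag{2}$$

*Step 2: Each edge marks a component.* Appendix A.1 defines entire Bessel-type functions $\lambda_m$, where $\lambda_m$ vanishes at $0$ to order exactly $m$ and $\lambda_0(0)=1$. It also provides $\zeta\neq0$ with

$$\lambda_0(\zeta)=0,\qquad \lambda_0'(\zeta)=\lambda_1(\zeta)\ne0,\qquad\lambda_2(\zeta)\ne0. \tag{3}$$

If all amplitudes outside an edge $uv$ are zero, then $\Phi=\lambda_0(\kappa_{uv})$. Define

$$E_{uv}=\{r:\ w_{uv}r_ur_v=\zeta,\ \ r_j=0\text{ for }j\ne u,v\}.$$

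This set is a copy of $\mathbb C\setminus\{0\}$, so it is connected. By (3), $\Phi$ vanishes on it, while $\partial_u\Phi$ and $\partial_v\Phi$ do not. Hence it lies in one component of $\mathcal S$. Call two edges *linked* if they mark the same component.

*Step 3: Consecutive edges of a chordless cycle are linked.* Let $a,b,c$ be consecutive nodes of a chordless cycle of length $\ell$, and set $r_v=0$ off the cycle. By Appendix A.2,

$$\Phi=\sum_{m\ge0}\chi_m\prod_{e\text{ in the cycle}}\lambda_m(\kappa_e), \tag{4}$$

where $\chi_0=1$ and at least one of the constants $\chi_1,\chi_2$ is nonzero. Let $\mu\in\{1,2\}$ be the least positive index with $\chi_\mu\ne0$.

Define amplitudes $r(s,t,\varepsilon)$ as follows.

- If $\ell\ge4$, take $r_a=s/w_{ab}$, $r_b=1$, $r_c=t/w_{bc}$, and $r_v=\varepsilon$ at the other nodes of the cycle.
- If $\ell=3$ and $\varepsilon\neq0$, take $r_a=\varepsilon s/w_{ab}$, $r_b=1/\varepsilon$, $r_c=\varepsilon t/w_{bc}$.

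In both cases $\kappa_{ab}=s$ and $\kappa_{bc}=t$. The other $\kappa_e$ on the cycle are monomials divisible by $\varepsilon$, and their product is a nonzero multiple of $st\varepsilon^d$ for some $d\geq1$. Thus $F(s,t,\varepsilon)=\Phi(r(s,t,\varepsilon))$ extends to an entire function on $\mathbb C^3$, also when $\ell=3$.

Put $h=\mu d$. Separating the term $m=0$ in (4) gives

$$F=\lambda_0(s)\lambda_0(t)F_0+\varepsilon^hF_1$$

with entire $F_0$ and $F_1$. Here $F_0(s,t,0)=1$, and $F_1(s,t,0)$ is a nonzero multiple of $(st)^\mu\lambda_\mu(s)\lambda_\mu(t)$. By (3), $F_1(\zeta,\zeta,0)\ne0$.

Consider the complex manifold $\mathcal T=\{F=0,\ (\partial_sF,\partial_tF)\ne0\}$. By the chain rule, the map $r$ sends $\mathcal T$ into $\mathcal S$ wherever it is defined. The manifold $\mathcal T$ contains

$$L_1=\{(\zeta,t,0):\lambda_0(t)\ne0\},\qquad L_2=\{(s,\zeta,0):\lambda_0(s)\ne0\}.$$

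Each of these is a complex line minus a discrete set, and so is connected.

We join them near their crossing. By (3) and the inverse function theorem,

$$\xi=\lambda_0(s)F_0/F_1,\qquad \eta=\lambda_0(t),\qquad \varepsilon$$

are local coordinates at $(\zeta,\zeta,0)$. In them, $F=F_1\cdot(\xi\eta+\varepsilon^h)$. Locally, $\mathcal T$ is therefore given by $\xi\eta=-\varepsilon^h$ and $(\xi,\eta)\neq(0,0)$. For small $\delta>0$, the path

$$(\xi,\eta,\varepsilon)=\big(\delta\theta^h,\ -\delta(1-\theta)^h,\ \delta^{2/h}\theta(1-\theta)\big),\qquad0\le\theta\le1,$$

runs within $\mathcal T$ from $L_1$ to $L_2$. So $(\zeta,0,0)$ and $(0,\zeta,0)$ lie in one component $\mathcal T_0$ of $\mathcal T$.

If $\ell\ge4$, these two points map to $E_{ab}$ and $E_{bc}$, so the edges are linked.

If $\ell=3$, then $F(s,0,\varepsilon)=\lambda_0(s)$ and $F(0,t,\varepsilon)=\lambda_0(t)$. Hence $\mathcal T_0$ also contains $(\zeta,0,1)$ and $(0,\zeta,1)$, which map to $E_{ab}$ and $E_{bc}$. A proper analytic subset does not disconnect a connected complex manifold, so $\mathcal T_0\setminus\{\varepsilon=0\}$ is connected. The map $r$ is defined there, and the edges are again linked.

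*Step 4: The contradiction.* All edges of any cycle are linked. For chordless cycles this is Step 3. Otherwise a chord divides the cycle into two shorter cycles that share the chord, and we use induction on the length.

Since $x$ and $y$ are adjacent or lie on a common cycle, some edge at $x$ is equal or linked to some edge at $y$. By Step 2, neither $\partial_x\Phi$ nor $\partial_y\Phi$ vanishes identically on the component that they mark. This contradicts (2).

**(iii) implies (ii).** Apply the implication just proved to each triple $(u,v,K)$. With weak union, it gives $Z_u\perp\!\!\!\perp Z_v\mid Z_K$. All partial covariances between $A$ and $B$ given $K$ then vanish, which is (ii). $\square$

Theorem 1 needs neither a causal graph nor faithfulness. The next theorem is its graphical counterpart, and justifies Assumption 3 in the way that ordinary faithfulness is justified.

**Theorem 2.** *Fix a DAG $G$ and consider the laws that satisfy Assumption 2.*

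*(a) If $C$ power-separates $x$ and $y$, then $Q_x\perp\!\!\!\perp Q_y\mid Q_C$.*

*(b) If Assumption 1 also holds and the signals are faithful to $G$, then the law is power faithful.*

*(c) The power faithful laws form an open and dense subset in total variation.*

*Proof.* (a) In some split, $K$ d-separates $A$ from $B$, so $Z_A\perp\!\!\!\perp Z_B\mid Z_K$. The joint law is unitarily invariant, and the first part of the proof of Theorem 1 applies.

(b) By Theorem 1, an independence of powers yields a split with $Z_A\perp\!\!\!\perp Z_B\mid Z_K$. Faithfulness makes this a d-separation.

(c) Conditional independence is preserved under limits in total variation [14], and there are finitely many triples $(x,y,C)$. This gives openness.

For density we use the interpolation of Boeken, Forré and Mooij [13]. Every DAG has a faithful, nondegenerate, centred real linear Gaussian model [2]. Run it independently on the real and imaginary parts of every bin. The resulting mechanisms $\gamma_v$ satisfy Assumptions 1 and 2, and their law is power faithful by (b).

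Given mechanisms $p_v$, consider $(1-\alpha)p_v+\alpha\gamma_v$. These satisfy Assumption 2, and their law tends to the given one as $\alpha\to0$. The density $f_S$ of any family of powers $Q_S$ is a polynomial in $\alpha$ of degree at most $|G|$, the number of nodes.

Now suppose $C$ does not power-separate $x$ and $y$. Independence means $f_{xyC}f_C=f_{xC}f_{yC}$ almost everywhere. If this held for $2|G|+1$ values of $\alpha$, it would hold for $\alpha=1$, which is false. So all but finitely many $\alpha$ give power faithful laws. $\square$

**Algorithm 1:** Decide $Q_x\perp\!\!\!\perp Q_y\mid Q_C$ from tests with at most one conditioning variable.

1. For each $K\subseteq C$ with $|K|\le1$, form a graph on $(\{x,y\}\cup C)\setminus K$ by joining $u$ and $v$ whenever $Q_u\not\perp\!\!\!\perp Q_v\mid Q_K$.
2. Return "independent" if $x$ and $y$ are disconnected in one of these graphs. Otherwise return "dependent".

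## 3 Results

### 3.1 Larger conditioning sets

**Corollary 1.** *Suppose Assumption 1 holds, or Assumptions 2 and 3 hold.*

*(a) Every inclusion-minimal $C$ with $Q_x\perp\!\!\!\perp Q_y\mid Q_C$ has at most one element.*

*(b) If $Q_x\not\perp\!\!\!\perp Q_y\mid Q_C$ but $Q_x\perp\!\!\!\perp Q_y\mid Q_C,Q_m$ for a further node $m$, then $Q_x\perp\!\!\!\perp Q_y\mid Q_m$.*

*(c) Algorithm 1 is correct when its tests are answered correctly.*

*Proof.* Statements (i) and (iii) of Theorem 1 are equivalent in both settings. In the second setting this follows from Theorem 2(a) and Assumption 3, because two sets are d-separated exactly when all pairs of their members are. Part (c) restates the equivalence.

Taking $u=x$ and $v=y$ in (iii) gives (a). For (b), take a split of $(x,y,C\cup\{m\})$ as in (iii). If $m\notin K$, deleting $m$ gives such a split of $(x,y,C)$, contrary to the hypothesis. Hence $K=\{m\}$. $\square$

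Under Assumption 1 the powers have a positive density, so independences between sets of powers reduce to the pairwise statements above. Any algorithm that sees these powers only through a CI oracle can therefore be run from the tests with at most one conditioning variable.

### 3.2 Selecting causal features

Call feature $i$ *selected* if it satisfies (1).

**Corollary 2.** *Suppose Assumptions 2–4 hold.*

*(a) If $i$ is selected, a directed path leads from $M^i$ to $R$.*

*(b) If $M^i$ belongs to any inclusion-minimal set of powers that makes $P^i$ and $R$ independent, then $i$ is selected.*

*(c) If all links $P^i\to M^i$ are direct, the planning powers $P^i$ of the selected features are jointly independent.*

*Proof.* (a) This is the conclusion of [1], here without a Markov condition on the features. Since $M^i$ and $R$ are dependent, there is a node $c\in\mathrm{An}(M^i)\cap\mathrm{An}(R)$. Suppose $M^i\notin\mathrm{An}(R)$.

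In the moral graph of $\mathrm{An}(P^i,M^i,R)$, walk from $P^i$ down to a parent of $M^i$. Move to the parent of $M^i$ on a directed path from $c$, which is the same node or an adjacent one. Then walk up to $c$ and down to $R$. This walk avoids $M^i$, so Assumption 3 contradicts (1).

(b) By Corollary 1(a), the set is $\{M^i\}$. Thus $P^i\perp\!\!\!\perp R\mid M^i$ and $P^i\not\perp\!\!\!\perp R$. By contraction, $M^i\not\perp\!\!\!\perp R$.

(c) Let $i\ne j$ be selected, labelled so that $M^i$ is not a descendant of $M^j$. Suppose $u\in\mathrm{An}(P^i)\cap\mathrm{An}(P^j)$. Walk from $P^i$ up to $u$, down to $P^j$, on to $M^j$, and down to $R$, using (a). This walk lies in $\mathrm{An}(R)$ and avoids $M^i$, which contradicts (1) as before. The ancestral sets of the selected $P^i$ are therefore disjoint, and the factorization in Assumption 2 gives joint independence. $\square$

The response may also be noisy. Let $R=\log Q_y+\nu$, where $\nu$ is independent of the signals and its characteristic function has no zeros. Dividing conditional characteristic functions by that of $\nu$ shows that $Q_x\perp\!\!\!\perp R\mid Q_C$ is equivalent to $Q_x\perp\!\!\!\perp Q_y\mid Q_C$. So Corollary 2 still holds.

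### 3.3 An exact example

Take linear Gaussian signals with unit gains and unit noise variances on the graph

$$P^1\to M^1\to R,\qquad P^1\to P^2\to M^2\to R.$$

Rule (1) misses the cause $M^1$. For the signals, the usual remedy works, since $\{M^1,M^2\}$ is a minimal separator of $P^1$ and $R$. For the powers, Theorem 1 shows that no separator exists.

The remaining dependence is visible at every bandwidth. In the order $(P^1,M^1,M^2,R)$, the identity $\mathrm{Cov}(Q_u,Q_v)=N|\Sigma_{uv}|^2$ (see, e.g., [15]) gives

$$\Sigma=\begin{pmatrix}1&1&1&2\\1&2&1&3\\1&1&3&4\\2&3&4&8\end{pmatrix},\qquad \frac{\mathrm{Cov}(Q)}{N}=\begin{pmatrix}1&1&1&4\\1&4&1&9\\1&1&9&16\\4&9&16&64\end{pmatrix}.$$

The partial correlation of the first and last powers given the middle two is $20/\sqrt{24\cdot775}\approx0.147$ for every $N$. Conditioning on two powers leaves the relative phase of the two signals free, and that phase carries information about both ends.

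## 4 Discussion

**Improvements upon previous results.** Product formulas for Gaussian amplitudes are known for chains [8] and trees [9], and the easy direction of Theorem 1 extends them. The new part is the converse, for all graphs, all complex covariances and all $N$. It is also known that aggregating variables can destroy independences or causal structure [16, 17]. For band powers under Assumption 1, Theorem 1 lists exactly which independences survive and shows that no new ones appear.

Several tools are borrowed. The function $\Phi$ is the partition function of a spin system, a representation familiar from the squared Gaussian free field [10]. Series such as (4) go back to work on Rayleigh processes [18], and the study of complex zeros of partition functions to Lee and Yang [19]. To our knowledge, the connectedness of these zeros has not been used to decide conditional independence.

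**Not a low-order approximation.** The methods of [4, 5] describe what can be learned after larger conditioning sets are given up. Under the assumptions of Corollary 1, nothing is given up. Rule (1) still need not find every identifiable cause, because single-variable tests on other pairs may find more.

**Scope for brain data.** All statements concern population distributions, and we analysed no recordings. A finite-sample test may overlook a weak dependence. We do not treat cross-spectra that vary within a band.

Larger sets can help if regions interact through their powers alone, or if behaviour reads several powers separately. Within Assumption 2, models in which they help are nowhere dense by Theorem 2(c), but physiology could still favour them.

Corollary 2(c) offers an empirical check. With direct links from planning to movement, two selected electrodes cannot have dependent planning powers. Its proof uses only d-separation by one node, so the check also applies under the original assumptions of [1].

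**Contribution.** We characterize the conditional independences among the powers of nondegenerate circular Gaussian signals with i.i.d. bins. We also give a separation criterion that is sound, and typically exact, for equivariant causal mechanisms. In the Gaussian and the power faithful models, restricting tests to one conditioning variable loses no conditional independence information.

## References

[1] A. A. Mastakouri, B. Schölkopf, D. Janzing. Selecting causal brain features with a single conditional independence test per feature. *NeurIPS*, 2019.

[2] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[3] T. Claassen, T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

[4] M. Wienöbst, M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. *AAAI*, 2020.

[5] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*, 2023.

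[6] G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Min. Knowl. Discov.*, 1997.

[7] A. A. Mastakouri, B. Schölkopf, D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*, 2021.

[8] L. E. Blumenson, K. S. Miller. Properties of generalized Rayleigh distributions. *Ann. Math. Statist.*, 1963.

[9] T. Royen. On some multivariate gamma-distributions connected with spanning trees. *Ann. Inst. Statist. Math.*, 1994.

[10] T. Lupu, W. Werner. A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. *Electron. Commun. Probab.*, 2016.

[11] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[12] N. R. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution. *Ann. Math. Statist.*, 1963.

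[13] P. Boeken, P. Forré, J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[14] S. Lauritzen. Total variation convergence preserves conditional independence. *Statist. Probab. Lett.*, 2024.

[15] G. Nolte et al. Mathematical relations between measures of brain connectivity estimated from electrophysiological recordings for Gaussian distributed data. *Front. Neurosci.*, 2020.

[16] T. Chu, C. Glymour, R. Scheines, P. Spirtes. A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays. *Bioinformatics*, 2003.

[17] P. K. Rubenstein et al. Causal consistency of structural equation models. *UAI*, 2017.

[18] K. S. Miller, R. I. Bernstein, L. E. Blumenson. Generalized Rayleigh processes. *Quart. Appl. Math.*, 1958.

[19] T. D. Lee, C. N. Yang. Statistical theory of equations of state and phase transitions II. *Phys. Rev.*, 1952.

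[20] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[21] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

# A Supplementary material

## A.1 The functions $\lambda_m$

With $I_n$ the modified Bessel function, set

$$\lambda_m(\kappa)=\Gamma(N)\Big(\frac2\kappa\Big)^{N-1}I_{N-1+m}(\kappa)=\sum_{j\ge0}\frac{\Gamma(N)\,(\kappa/2)^{m+2j}}{j!\,\Gamma(N+m+j)}.$$

The series gives the order of vanishing at $0$, as well as

$$\lambda_0'=\lambda_1,\qquad \lambda_0-\lambda_2=\frac{2N}{\kappa}\lambda_1,\qquad |\lambda_m(\kappa)|\le\frac{|\kappa/2|^m}{m!}\,e^{|\kappa|^2/4}.$$

The Bessel function $J_{N-1}$ has positive zeros, all of which are simple [21]. Let $\zeta$ be $\mathrm i$ times one of them. Then $\zeta$ is a simple zero of $\lambda_0$, and the two identities give (3).

## A.2 The integral around a cycle

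Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and give its unit sphere the uniform probability measure. By the Funk–Hecke formula [20], the integral operator with kernel $\exp(\kappa\,\mathrm{Re}\,\sigma^*\sigma')$ multiplies spherical harmonics of degree $m$ by $\lambda_m(\kappa)$. In particular, a single edge contributes $\lambda_0(\kappa)$.

Inserting a phase $\omega_{uv}$ composes this operator with a rotation, which commutes with it and preserves each space of harmonics. The integral around a cycle is the trace of the product of these Hilbert–Schmidt operators. This gives (4) for real couplings, where $\chi_m$ is the trace of the rotation $\sigma\mapsto\omega\sigma$ on harmonics of degree $m$, and $\omega$ is the product of the phases around the cycle.

The dimensions of the harmonic spaces grow at most polynomially in $m$. By the bound in A.1, the series converges locally uniformly, so (4) extends to complex couplings.

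Finally, $\chi_0=1$ and $\chi_1=2N\,\mathrm{Re}\,\omega$. If $\chi_1=0$, then $\omega^2=-1$, and the square of the rotation has trace $-2N$ on $\mathbb R^{2N}$. The harmonics of degree two are the quadratic forms modulo $\|\sigma\|^2$, so

$$\chi_2=\tfrac12\,(0^2-2N)-1=-(N+1)\neq0 .$$
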